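# Blow-up on the whole interval for the KdV–KdV system with boundary feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KdV–KdV Boussinesq system on $(0,L)$ with the feedback $\omega_x(t,L)=-\alpha\eta_x(t,L)+\beta\eta_x(t-\tau(t),L)$. For suitable gains and lengths, this feedback is known to stabilize small solutions, and global existence for large data was left open. For $0<L<2\pi$ and $\alpha\in[0,\frac12]\cup[2,\infty)$, with or without the delayed term, we construct smooth solutions whose elevation tends to $-\infty$ at every interior point at the same finite time $T$. The rate is $(T-t)^{-3}$, the profile is explicit, and no continuation as a locally integrable weak solution is possible. The singularity is driven by two boundary layers that pump mass through the endpoints. The proof combines a summation in complex time with a backward estimate in a Gevrey class, and requires no spectral stability of the layers.

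## 1. Introduction

Capistrano-Filho, Chentouf, Gonzalez Martinez and Muñoz [1] proved that small solutions of the KdV–KdV system with delayed boundary feedback are global and decay exponentially when $L<\sqrt3\pi$. Their work follows the linear analysis in [2] and the results without delay in [3, 4]. They leave open global existence for arbitrary data, and note that the difficulty is present even without delay. The same question appears for a related feedback in [5, Section 5]. We answer the question of [1] in the negative, by constructing a singularity that is created by the boundary and fills the whole interval.

For other members of the Bona–Chen–Saut family [6], singularities were observed numerically in [7]. A blow-up scenario, conditional on sign properties of the solution, was proved in [8]. Test-function arguments give nonexistence for some boundary problems of KdV type, as in [9], but do not describe the singularity. The picture found here, a simple interior profile governed by quasi-stationary boundary layers, resembles thermal runaway in nonlocal parabolic equations [10].

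### 1.1. Setting

For $t>0$ and $x\in(0,L)$, consider
$$
\begin{cases}
\eta_t+\omega_x+\omega_{xxx}+(\eta\omega)_x=0,\\
\omega_t+\eta_x+\eta_{xxx}+\omega\omega_x=0,\\
\eta(t,0)=\eta(t,L)=\eta_x(t,0)=\omega(t,0)=\omega(t,L)=0,\\
\omega_x(t,L)=-\alpha\eta_x(t,L)+\beta\eta_x(t-\tau(t),L),\\
\eta_x(\cdot,L)=h_0\quad\text{on }(-\tau(0),0).
\end{cases}\tag{1.1}
$$
As in [1], the delay satisfies
$$
\tau\in W^{2,\infty}_{\rm loc},\qquad 0<\tau_*\le\tau\le\tau^*,\qquad \dot\tau\le d_*,\qquad 0\le d_*<1.\tag{1.2}
$$
If, in addition,
$$
\beta\ne0,\qquad (2\alpha-|\beta|)(1-d_*)>|\beta|,\tag{1.3}
$$
then every $L^2$ initial state generates a unique maximal mild solution on an interval $[0,T_{\max})$; see [1, Theorem 4.2].

For $0<L<2\pi$, set
$$
\Phi(x)=\frac{\cos(x-L/2)-\cos(L/2)}{\sin(L/2)},\qquad m=\int_0^L\Phi\,dx .
$$
This function is positive on $(0,L)$ and vanishes at the endpoints. It satisfies $\Phi'(0)=-\Phi'(L)=1$ and $\Phi+\Phi''=-\cot(L/2)$.

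### 1.2. Main results

Proposition 2.2 provides a universal number $\kappa_0>\frac12$ and a number $\kappa_1=\kappa_1(\alpha)>-\frac12$, which are the fluxes of the two boundary layers. Define
$$
c=\frac{\kappa_0+\kappa_1}{3m}>0,\qquad Q(x)=\kappa_0-3c\int_0^x\Phi,\qquad \varepsilon=c(T-t).
$$

**Theorem 1.1 (Blow-up on the whole interval).** *Let $0<L<2\pi$ and $\alpha\in[0,\frac12]\cup[2,\infty)$. Let $\beta\in\mathbb R$ and assume (1.2). For every sufficiently small $T>0$, system (1.1) with $h_0=0$ has a real solution $(\eta,\omega)\in C^\infty([0,T)\times[0,L])^2$ such that*
$$
\|\varepsilon^3\eta(t)+\Phi\|_{H^1(0,L)}+\|\varepsilon\Phi\,\omega(t)-Q\|_{L^2(0,L)}\le C\varepsilon^{1/3},\qquad 0\le t<T.\tag{1.4}
$$

**Corollary 1.2.** *Under the assumptions of Theorem 1.1, this solution has the following properties.*

(a) *As $t\to T$, one has $\eta\to-\infty$ locally uniformly on $(0,L)$, and $\|\eta(t)\|_{L^2}\sim\varepsilon^{-3}\|\Phi\|_{L^2}$.*

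(b) *The function $\eta$ is not integrable near any point $(T,x)$. Thus it has no locally integrable continuation past $T$, even on a subinterval.*

(c) *If (1.3) holds, it is the maximal mild solution with its initial state, and $T_{\max}=T$.*

For these gains $\alpha$, the smallness hypothesis in [1, Theorem 1.3] therefore cannot be removed at any length covered by that theorem. Taking $\beta=0$ gives the same conclusion for [4, Theorem 1.2] when $L<2\pi$.

To explain the mechanism, put $\rho=-\eta$ and $U=(\rho,\omega)$. While the delayed term vanishes, (1.1) becomes
$$
U_t+\partial_xF(U)=0,\qquad F(U)=\big(\rho\omega-\omega-\omega_{xx},\ \tfrac12\omega^2-\rho-\rho_{xx}\big),\tag{1.5}
$$
$$
U(0)=U(L)=0,\qquad \rho_x(0)=0,\qquad \omega_x(L)=\alpha\rho_x(L).\tag{1.6}
$$
The state $(A\Phi,0)$ is stationary for (1.5), but violates the Neumann conditions. For large $A$, the mismatch is corrected by layers of width $A^{-1/3}$, which carry inward fluxes $\kappa_iA^{4/3}$ of $\rho$. Mass balance then suggests $m\dot A=(\kappa_0+\kappa_1)A^{4/3}$, whose solution is $A=\varepsilon^{-3}$.

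We follow the familiar strategy of correcting an approximate solution from the singular time [11]. There are two obstacles. The available energy estimate loses a factor $\exp(C\varepsilon^{-2})$, which no finite expansion can compensate. Moreover, a dissipative feedback causes a loss of derivatives when time is reversed.

Section 2 constructs the layers. Section 3 gives the approximate solution and a resolvent estimate. Section 4 makes the error exponentially small. Section 5 removes this error and proves the main results, and Section 6 contains final comments.

Throughout, $\|\cdot\|$ is the $L^2$ norm. For $V=(r,w)$ and $\tilde V=(\tilde r,\tilde w)$, we write $\mathcal N(V,\tilde V)=\frac12(r\tilde w+\tilde rw,\ w\tilde w)$. Thus
$$F(U+V)=F(U)+F'(U)V+\mathcal N(V,V).$$

## 2. Stationary boundary layers

Consider, for $y\ge0$,
$$
R''=\tfrac12W^2,\quad W''=RW-\kappa,\quad R(0)=W(0)=0,\quad (R',W')(0)=(\cos\gamma,\sin\gamma).\tag{2.1}
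$$
Differentiation shows that
$$
R'^2+W'^2-RW^2+2\kappa W=1.\tag{2.2}
$$

**Definition 2.1.** A *layer of angle $\gamma$ and flux $\kappa$* is a global solution of (2.1) with $R'(\infty)=1$. In particular, $W\in L^2(0,\infty)$. The layer is *nondegenerate* if the solution of
$$
w''=Rw+Wr+1,\qquad r''=Ww\tag{2.3}
$$
with zero Cauchy data at $0$ satisfies $w\notin L^2(0,\infty)$.

**Proposition 2.2 (Layers with positive total flux).** *Let $\alpha\in[0,\frac12]\cup[2,\infty)$. There are nondegenerate layers of angles $\gamma_0=\pi/2$ and $\gamma_1$, with $\tan\gamma_1=-\alpha$, whose fluxes satisfy $\kappa_0>\frac12$ and $\kappa_1>-\frac12$.*

*Proof.* *Step 1. Shooting.* Fix $0<\gamma\le\pi-\arctan2$. A solution of (2.1) continues as long as $R'\le1$, since then $|R|\le y$.

Let $\mathcal U$ be the set of $\kappa\ge0$ for which there is $y$ with $W>0$ on $(0,y]$ and $R'(y)>1$. Let $\mathcal V$ be the set of $\kappa\geq0$ for which $W$ takes a negative value. Both sets are relatively open. They are disjoint, because $R'$ is nondecreasing and (2.2) forbids a zero of $W$ when $R'>1$. Large $\kappa$ belong to $\mathcal V$, since $\kappa W(z/\kappa)\to z\sin\gamma-z^2/2$.

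We claim that $0\in\mathcal U$. For $\gamma\le\pi/2$, this follows from $W\ge y\sin\gamma$. For $\gamma>\pi/2$, use the scaling $\lambda^2(R,W)(\lambda y)$ to arrange that $W'(0)=1$ and $R'(0)=-b$, where $0<b\le\frac12$. The threshold for $R'$ becomes $\sqrt{1+b^2}\le\sqrt5/2$. On $[0,2]$, as long as $R\le0$, we obtain successively
$$
R\ge-\frac y2,\qquad y-\frac{y^4}{24}\le W\le y,\qquad R'\ge-\frac12+\frac{y^3}6-\frac{y^6}{144},
$$
$$
R\ge-\frac y2+\frac{y^4}{24}-\frac{y^7}{1008}\ge-\frac y2+\frac{y^4}{30}>-\frac35 .
$$
Either $R$ returns to zero before $y=2$, or $R'(2)>0$. By convexity, $R\ge-\frac35$ throughout. With $\lambda^2=\frac35$, Sturm comparison gives $W\ge\lambda^{-1}\sin\lambda y$ on $[0,\pi/\lambda]$. Since $-\frac12+\frac{\pi}{4\lambda^3}>1.18>\sqrt5/2$, the threshold is crossed while $W>0$. This proves the claim.

By connectedness, some $\kappa=\kappa(\gamma)>0$ belongs to neither set. The corresponding $W$ is positive for $y>0$, because $W''=-\kappa<0$ at a zero. Hence $R'\le1$, the solution is global, and $W\in L^2$.

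The limit $l=R'(\infty)$ is positive, since otherwise $R\le0$ and $W''\le-\kappa$. For large $C$ and $y$, the function $C/y$ is a supersolution of $-W''+RW=\kappa$. The maximum principle and $W\in L^2$ give $W\le C/y$. By (2.2), $W'^2\to1-l^2$. Therefore $l=1$ and $W'\to0$.

*Step 2. Bounds on the flux.* Suppose that $\gamma=\pi/2$ and $\kappa\le\frac12$. Then $R\ge0$ and $W\ge y-y^2/4$ on $[0,4]$. Since $\frac12\int_0^4(y-y^2/4)^2dy=\frac{16}{15}>1$, we have $\kappa\in\mathcal U$. Thus $\kappa(\pi/2)>\frac12$.

For every layer of Step 1, $R\le y$ implies $-W''+yW\ge\kappa$. Multiply by the Airy function $\mathrm{Ai}$ and use $\int_0^\infty\mathrm{Ai}=\frac13$ and $\mathrm{Ai}(0)<0.36$. This gives $\kappa\le3\mathrm{Ai}(0)\sin\gamma$. In particular, $\kappa(\gamma)<1.08/\sqrt5<\frac12$ for $0<\gamma\le\arctan\frac12$.

*Step 3. Nondegeneracy.* Let $\psi''=R\psi$, with $\psi(0)=0$ and $\psi'(0)=1$. The identity $(W\psi'-W'\psi)'=\kappa\psi$ shows that $\psi>0$ and that this Wronskian increases from zero. If $\psi$ belonged to $L^2$, its eventual convexity would give $\psi,\psi'\to0$, and the Wronskian would tend to zero. Hence $\psi\notin L^2$.

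For the solution of (2.3), we have $(\psi w'-\psi'w)'=\psi(Wr+1)$. This is positive as long as $w\ge0$. Consequently $w/\psi$ is positive and increasing, and $w\notin L^2$. The same argument applies to the layer $(R,W,\kappa)=(y,0,0)$ of angle zero, for which $\psi$ is convex and increasing.

*Step 4. Choice of the layers.* Take $\kappa_0=\kappa(\pi/2)$. For $\alpha\ge2$, take $\gamma_1=\pi-\arctan\alpha$, so that $\kappa_1>0$. For $0\le\alpha\le\frac12$, apply the symmetry $(W,\kappa,\gamma)\mapsto(-W,-\kappa,-\gamma)$ to the layer of angle $\arctan\alpha$. Then $\kappa_1>-\frac12$. ∎

We also need layers with complex slope. Set
$$
\mathcal B'=(1+y)L^2(0,\infty),\qquad \mathcal B=\{w\in L^2(0,\infty):w''\in\mathcal B',\ w(0)=0\}.
$$

**Lemma 2.3 (Complex slopes).** *For a nondegenerate layer, the family $(R_a,W_a)(y)=a^{2/3}(R,W)(a^{1/3}y)$ extends holomorphically from $a>0$ to $\mathbb D=\{|\log a|<\theta_0\}$, for some small $\theta_0>0$. It solves the differential equations in (2.1) with flux $a^{4/3}\kappa$. Uniformly in $\mathbb D$,*
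$$
\begin{gathered}
|W_a^{(j)}|\le C_j(1+y)^{-1-j},\qquad |R_a'-a|\le\frac C{1+y},\\
|R_a-ay|+y^2\Big|W_a-\frac{\kappa a^{1/3}}y\Big|\le C\log(2+y).
\end{gathered}\tag{2.4}
$$
*Moreover, put $\tilde r=\sigma y\cos\gamma+\int_0^y(y-y')W_aw\,dy'$. Then*
$$
\mathcal T_a(w,j,\sigma)=\big(-w''+R_aw+W_a\tilde r-j,\ \ w'(0)-\sigma\sin\gamma,\ \ \tilde r'(\infty)\big)
$$
*is an isomorphism from $\mathcal B\times\mathbb C^2$ onto $\mathcal B'\times\mathbb C^2$, with uniformly bounded inverse.*

*Proof.* For $(W,\kappa,\sigma)\in\mathcal B\times\mathbb C^2$, let $R=\sigma y\cos\gamma+\frac12\int_0^y(y-y')W^2dy'$. Consider the polynomial map
$$
\mathcal F(W,\kappa,\sigma)=\big(-W''+RW-\kappa,\ W'(0)-\sigma\sin\gamma\big)\in\mathcal B'\times\mathbb C .
$$
The operator $-\partial_y^2+1+y:\mathcal B\to\mathcal B'$ is injective by convexity. It is surjective by the Lax–Milgram lemma, after division by $1+y$. At the layer, multiplication by $R-1-y=o(y)$ is compact between these spaces. So is $w\mapsto W\int_0^y(y-y')Ww\,dy'$, whose kernel divided by $1+y$ is square integrable.

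Thus $D_{(W,\kappa)}\mathcal F$ has index zero, and it is injective by nondegeneracy. The holomorphic implicit function theorem, with parameter $\sigma=a$, gives the extension. The identities
$$R_a'(\infty)=a,\qquad 3a\partial_aW_a=(2+y\partial_y)W_a$$
persist by analytic continuation. The kernel of $D\mathcal F$ is spanned by the derivative of the family in $a$, and $\tilde r'(\infty)=1$ on this vector. Hence $\mathcal T_a$ is invertible.

Shrink $\theta_0$. Cauchy's inequalities in $a$ bound every $(y\partial_y)^jW_a$ in $L^2$, so $W_a''$ is bounded. Also $R_a'\to a$ uniformly, since the family $W_a$ is relatively compact in $L^2$. The equation $R_aW_a=a^{4/3}\kappa+W_a''$ now gives $W_a=O(1/y)$, and Cauchy's inequalities give the derivative bounds. Integrating $R_a''=W_a^2/2$ and using the equation once more proves (2.4). ∎

## 3. The approximate solution and its linearization

### 3.1. The approximate solution

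We allow $\varepsilon$ to be small and complex, with $|\arg\varepsilon|<\theta_0/4$, and interpret $\partial_t$ as $-c\partial_\varepsilon$. Write
$$
\delta=|\varepsilon|,\qquad a=(\delta/\varepsilon)^3,\qquad d=1+\Phi/\delta .
$$
For the two layers of Proposition 2.2, set $(\rho_i,\omega_i)(x)=\delta^{-2}(R^i_a,W^i_a)(x/\delta)$, $i=0,1$. By scaling, this expression is unchanged if $\delta$ is replaced by a nearby positive number, also in the definition of $a$. It is therefore holomorphic in $\varepsilon$.

Let $x_0=x$ and $x_1=L-x$. Choose a smooth partition $\chi_0+\chi_1=1$ with $\chi_i=1$ near $x_i=0$. Since $Q(0)=\kappa_0$ and $Q(L)=-\kappa_1$, the function
$$\Psi=Q/\Phi-\sum_i(-1)^i\chi_i\kappa_i/x_i$$
is smooth on $[0,L]$. With $\Theta=\prod_i(1-e^{-x_i/\varepsilon})^2$, define
$$
\begin{aligned}
\rho_{\rm ap}&=\varepsilon^{-3}\Phi+\sum_i\chi_i\big(\rho_i(x_i)-\varepsilon^{-3}x_i\big),\\
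\omega_{\rm ap}&=\varepsilon^{-1}\Psi\Theta+\sum_i(-1)^i\chi_i\,\omega_i(x_i).
\end{aligned}
$$
The pair $U_{\rm ap}$ satisfies (1.6). By (2.4),
$$
\begin{gathered}
|\rho_{\rm ap}-\varepsilon^{-3}\Phi|+\delta d\,|\partial_x(\rho_{\rm ap}-\varepsilon^{-3}\Phi)|\lesssim\delta^{-2}\log(1+d),\\
|\omega_{\rm ap}|\lesssim\delta^{-2}/d,\qquad |\partial_x\omega_{\rm ap}|\lesssim\delta^{-3},\qquad \|\partial_x^2\rho_{\rm ap}\|\lesssim\delta^{-7/2},\\
|\varepsilon\Phi\omega_{\rm ap}-Q|\lesssim\log(1+d)/d .
\end{gathered}\tag{3.1}
$$
These estimates hold in a slightly larger sector, so a time derivative costs a factor $C/\delta$.

**Lemma 3.1.** *One has $\partial_tU_{\rm ap}+\partial_xF(U_{\rm ap})=\partial_xf$, where $f$ is holomorphic in $\varepsilon$ and*
$$
|f_1|+d|f_2|\lesssim\delta^{-3}|\log\delta|,\qquad \|f\|_{H^1}\le\delta^{-C}.
$$

*Proof.* Since $Q'=-3c\Phi$, we may take
$$
f=\int_0^x\partial_t\big(U_{\rm ap}-(\varepsilon^{-3}\Phi,0)\big)+F(U_{\rm ap})-\big(\varepsilon^{-4}Q,\ \varepsilon^{-3}\cot(L/2)\big).
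$$
The integral satisfies the stated bounds by (3.1) and $d\lesssim1/\delta$.

Where $\chi_0=1$, the layer equation gives
$$
F_1(U_{\rm ap})=\varepsilon^{-4}\kappa_0+\varepsilon^{-3}(\Phi-x)\omega_0+\varepsilon^{-1}\rho_{\rm ap}\Psi\Theta+O(\delta^{-3}).
$$
Use (2.4), $\Phi-x=O(x^2)$ and $\Phi(1-\Theta)=O(\delta)$. Up to $O(\delta^{-3}|\log\delta|)$, the right-hand side equals
$$\varepsilon^{-4}\big(\kappa_0+\kappa_0(\Phi-x)/x+\Phi\Psi\big)=\varepsilon^{-4}Q.$$
In $F_2$, the terms $\omega_0^2/2$ and $\rho_0''$ cancel. What remains is $\varepsilon^{-3}\cot(L/2)+O(\delta^{-3}/d+\delta^{-2}|\log\delta|)$.

The right endpoint is treated in the same way. In the remaining region, $\rho_{\rm ap}-\varepsilon^{-3}\Phi=O(\delta^{-2}|\log\delta|)$ and $\omega_{\rm ap}=O(\delta^{-1})$ in $C^2$, and the last line of (3.1) gives the result. The $H^1$ bound follows directly from the formulas. ∎

### 3.2. Linear estimates

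We study the problem
$$
\varepsilon^{-3}\xi V+\partial_xF'(U_{\rm ap})V=\partial_xg+(\nu\Phi/m,0),\qquad \int_0^Lr=0,\tag{3.2}
$$
with boundary conditions (1.6). The unknowns are $V=(r,w)$ and $\nu\in\mathbb C$.

Put $y=x/\delta\in I=(0,L/\delta)$. Replace $V,g,\nu$ by $\delta^2V,\delta^4g,\delta^4\nu$, and set $\Lambda=a\xi$. Then (3.2) becomes
$$
\begin{aligned}
\Lambda r+J'&=\nu\phi,&\qquad J&=-w''+(\mathsf R-\delta^2)w+\mathsf Wr-g_1,\\
\Lambda w+P'&=0,& P&=-r''-\delta^2r+\mathsf Ww-g_2 .
\end{aligned}\tag{3.3}
$$
Here $\phi=\delta\Phi(\delta y)/m$ has integral one, and $(\mathsf R,\mathsf W)=\delta^2U_{\rm ap}$. We have
$$
d\simeq1+\operatorname{dist}(y,\partial I),\quad |d'|\lesssim1,\quad \mathsf R=ad+O(\log(1+d)),\quad \mathsf W=O(1/d),\quad \phi=O(\delta^2d).
$$
Near the left endpoint, $\mathsf R-R_a^0=O(\delta y^2)$ and $\mathsf W-W^0_a=O(\delta)$. The same holds at the right endpoint for the other layer, after reflecting $y$ and changing the signs of $\mathsf W,w,J,g_1$.

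By the case $\delta=0$ we mean (3.3) on $I=(0,\infty)$, with $d=1+y$, $\nu=\phi=0$, no mean constraint, and $(\mathsf R,\mathsf W)=(R_a^i,W_a^i)$ for some $a\in\mathbb D$. In this case the boundary conditions are $V(0)=0$ and $V'(0)\in\mathbb C(\cos\gamma_i,\sin\gamma_i)$.

Let $\|\cdot\|_{-1}$ be the norm dual to $\|u'\|$ on functions vanishing on $\partial I$. Define
$$
\begin{gathered}
\|V\|_1^2=\|r'\|^2+\|w'\|^2+\|\sqrt d\,w\|^2,\qquad \|V\|_X=\|V\|_1+\|r''\|+\|w''/\sqrt d\|,\\
\|g\|_Y=\|g_1/\sqrt d\|+\|g_2\|+\|g_2\|_{-1},\qquad \|V\|_*=\|d^{-5/4}r\|+\|w\| .
\end{gathered}
$$
We use $|r|\lesssim\sqrt d\,\|r'\|$ and Hardy's inequality
$$
\|d^{-p-1}u\|\lesssim|u|_\partial+\|d^{-p}u'\|,\qquad p\ge0,
$$
where $|u|_\partial$ is the largest modulus of $u$ on $\partial I$. In particular, $\|u\|_{-1}\lesssim\|du\|$. Also, the region $d\ge K$ contributes at most $CK^{-1/4}\|V\|_1$ to $\|V\|_*$.

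**Lemma 3.2.** *Fix $M,c_0>0$. Let $\delta\ge0$ be small, $0<|\Lambda|\le M$, and $\operatorname{Re}(\Lambda a^{-1/2})\le-c_0|\Lambda|$. Solutions with $V\in X$ and $g\in Y$ satisfy the following estimates.*

(a) *$\|V\|_X+|\nu|+\|(J,P)\|_Y\lesssim\|V\|_1+\|g\|_Y$.*

(b) *If $|\Lambda|$ is bounded below, then $\|V\|_1\lesssim\|V\|_*+\|g\|_Y$.*

(c) *If $\ell=\min\{|\Lambda|^{-2/3},\delta^{-1}\}$ is sufficiently large, then $\|V\|_1\le\ell^{1/100}\|g\|_Y$.*

*Proof.* On the half-line, the integrations by parts below are justified by cutoffs $\chi(y/n)$, since all the boundary expressions belong to $(1+y)L^1$.

*Step 1. Elliptic bounds.* Test the definition of $J$ against a bump function on the unit interval adjacent to an endpoint. Then use the equation for $J'$. For $\delta>0$, the mean constraint gives $\nu=[J]$, where brackets denote the difference of the endpoint values. We obtain
$$
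|J|_\partial+|\nu|\lesssim\|V\|_*+\|g\|_Y.\tag{3.4}
$$
Testing the definition of $P$ on unit intervals and using $P'=-\Lambda w$ gives, in the same way,
$$\|P\|+\|r''\|+|P|_\partial\lesssim\|V\|_1+\|g\|_Y.$$
The bound for $\|P\|_{-1}$ follows directly from the definition of $P$.

Next write
$$
-w''+a\,d\,w=J+G,\qquad \|G/\sqrt d\|\lesssim\|V\|_*+\|g\|_Y.\tag{3.5}
$$
Multiplication by $-\bar w''/d$ yields
$$
\|w''/\sqrt d\|^2+a\|w'\|^2=-[J\bar w']+\int(J/d)'\bar w'-\int G\bar w''/d .
$$
Taking real parts and using Hardy's inequality, we find
$$
\|w'\|+\|w''/\sqrt d\|\lesssim|\Lambda|\|r/d\|+\|V\|_*+\|g\|_Y.\tag{3.6}
$$
This proves (a).

Multiplying the first equation of (3.3) by $\bar r/d^2$ gives
$$|\Lambda|\|r/d\|^2\lesssim(\|J/d^2\|+|\nu|)\|r'\|.$$
Moreover,
$$
\|J/d^2\|\le\|J/d^{1/2}\|^{1/7}\|J/d^{9/4}\|^{6/7},\qquad \|J/d^{9/4}\|\lesssim\|V\|_*+\|g\|_Y .
$$
Together with (3.6), these bounds show that $\|w'\|\to0$ along any sequence of solutions satisfying
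$$
\|V\|_1=1,\qquad \|V\|_*+\|g\|_Y\to0.\tag{3.7}
$$

*Step 2. The energy identity.* Put $P_\phi=\int\phi P$. From (3.3),
$$
\Lambda\int r\bar P+\bar\Lambda\int\bar wJ=-\big[J(\bar P-\bar P_\phi)\big].
$$
Under (3.7), the left-hand side is
$$
\Lambda\big(\|r'\|^2-\delta^2\|r\|^2\big)+\bar\Lambda a\|\sqrt d\,w\|^2+o(|\Lambda|).
$$
Since $r$ has zero mean when $\delta>0$, Wirtinger's inequality gives $\delta\|r\|\le\frac L{2\pi}\|r'\|$. Divide the identity by $a^{1/2}$ and take real parts. The two main terms have the same sign, because $\bar\Lambda a^{1/2}=|a|\,\overline{\Lambda a^{-1/2}}$. Thus (3.7) implies
$$
\liminf\ |J|_\partial\,|P-P_\phi|_\partial/|\Lambda|>0.\tag{3.8}
$$
If $|\Lambda|$ is bounded below, this contradicts (3.4). This proves (b).

*Step 3. Small frequencies.* Suppose that (c) fails. There is then a sequence with $\ell\to\infty$, $\|V\|_1=1$ and $\|g\|_Y\le K^{-2}$, where $K=\ell^{1/200}$.

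Since $\|P\|_{-1}\lesssim1$, a smooth average of $P$ over an interval of length comparable to $\ell$ is $O(\ell^{-3/2})$. Likewise, $P_\phi=O(\delta^{3/2})$. The oscillation of $P$ over such an interval is at most $|\Lambda|\int|w|\lesssim|\Lambda|\sqrt{\log\ell}$. Hence $|P|\lesssim\ell^{-1}$ within distance $2K$ of an endpoint, and
$$
|P-P_\phi|_\partial\lesssim|\Lambda|\sqrt{\log\ell}.\tag{3.9}
$$
When $\ell=\delta^{-1}$, the last bound is simply the oscillation estimate on all of $I$.

Work at either endpoint, placed at $y=0$, and write $V'(0)=\sigma(\cos\gamma,\sin\gamma)$. Let $\chi$ be a cutoff at scale $K$, equal to one on $[0,K]$ and supported in $[0,2K]$. We apply $\mathcal T_a$ to $(\chi w,J(0),\sigma)$. The associated function $\tilde r$ has the same Cauchy data as $r$, and
$$
(r-\tilde r)''=-P-g_2-\delta^2r+(\mathsf W-\chi W_a)w .
$$
The right-hand side is $O(K^{-1/2})$ in $L^1(0,2K)$. Thus $r'-\tilde r'=O(K^{-1/2})$ on that interval. At some point of $[K,2K]$ we have $|r'|\le K^{-1/2}$, and $\int_K^\infty|\tilde r''|\lesssim K^{-1}$. It follows that $\tilde r'(\infty)=O(K^{-1/2})$.

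The second component of $\mathcal T_a(\chi w,J(0),\sigma)$ is zero. Its first component is
$$
\begin{aligned}
&\chi\big(J-J(0)+g_1+(R_a-\mathsf R+\delta^2)w+W_a\tilde r-\mathsf Wr\big)\\
&\qquad+(1-\chi)\big(W_a\tilde r-J(0)\big)-2\chi'w'-\chi''w .
\end{aligned}
$$
Every term is $O(K^{-1/2})$ in $\mathcal B'$. Here we use $\delta+|\Lambda|\lesssim K^{-200}$, together with the boundedness of $J(0)$ and $W_a\tilde r$.

Lemma 2.3 now gives $\|\chi w\|+|J(0)|+|\sigma|\lesssim K^{-1/2}$. Consequently $|r'|\lesssim K^{-1/2}$ on $[0,2K]$. Applying this at each endpoint, we obtain $\|V\|_*\to0$ and $|J|_\partial\sqrt{\log\ell}\to0$. By (3.9), this contradicts (3.8). ∎

The layers may have eigenvalues. The next lemma, based on the dilation argument of Aguilar and Combes [12], allows us to avoid them without locating them.

**Lemma 3.3.** *There is a discrete, relatively closed set $\Sigma\subset\{\operatorname{Re}\xi<0\}$ with the following property. Suppose that $a\in\mathbb D$, $\operatorname{Re}\xi<0$, $\operatorname{Re}(\xi a^{1/2})<0$ and $\xi\notin\Sigma$. Then the two half-line problems with $\Lambda=a\xi$ and $g=0$ have only the zero solution in $X$.*

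*Proof.* Fix one layer. Consider the space of pairs $(V,\mathbf j)\in X\times Y$ satisfying $\mathbf j'=-V$ and the boundary conditions. Setting $(J,P)=a\xi\,\mathbf j$ in (3.3) defines a holomorphic family of bounded operators $(V,\mathbf j)\mapsto g\in Y$.

The norm $\|\cdot\|_*$ is compact relative to $X$. By Lemma 3.2(a),(b), these operators have closed range and finite-dimensional kernel when $\operatorname{Re}(\xi a^{1/2})<0$. Near any such parameter, a Schur complement reduces injectivity to that of a holomorphic family on a finite-dimensional space. The parameters at which injectivity fails are therefore locally the common zeros of holomorphic functions.

For $a=1$, they form a discrete subset of the left half-plane, because Lemma 3.2(c) excludes small negative $\xi$. For fixed $\xi$, real dilations of $y$ show that failure of injectivity persists when $a$ is multiplied by a positive number close to one. By the identity theorem, it then occurs on all of the connected set $\{a\in\mathbb D:\operatorname{Re}(\xi a^{1/2})<0\}$, which contains $a=1$. ∎

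Returning to the variable $x$, write
$$\|V\|_{X_\delta}=\|\delta^2V(\delta\,\cdot)\|_X,\qquad \|g\|_{Y_\delta}=\|\delta^4g(\delta\,\cdot)\|_Y.$$
Fix $\theta\in(0,\theta_0/4)$ such that the two rays $\arg\xi=\pm(\pi/2+\theta)$ do not meet $\Sigma$.

**Proposition 3.4 (Resolvent estimate).** *For every $M>0$ there is $\theta'>0$ with the following property. Suppose that $\delta$ is sufficiently small and*
$$
0<|\xi|\le2M,\qquad \big||\arg\xi|-\pi/2-\theta\big|\le\theta',\qquad 2|\arg\varepsilon|\le\theta+\theta' .
$$
*For $g\in L^2(0,L)^2$, problem (3.2) has a unique solution $(V,\nu)=\mathcal Rg$. It depends holomorphically on $(\xi,\varepsilon)$ and satisfies*
$$
\|V\|_{X_\delta}+\delta^4|\nu|\le C_M\delta^{-1/100}\|g\|_{Y_\delta}.
$$

*Proof.* Take $\theta'\le\theta/10$. Since $|\arg a^{1/2}|\le\frac34(\theta+\theta')$, Lemma 3.2 applies. Its parts (a) and (c) give the estimate for small $|\xi|$. Decrease $\theta'$ so that the remaining compact set of values of $\xi$ avoids $\Sigma$.

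If a uniform estimate failed on that set, there would be rescaled solutions with $\delta\to0$, $\|V\|_1=1$ and $\|g\|_Y\to0$. By Lemma 3.2(b), $\|V\|_*$ would stay bounded below. A subsequence would then converge, near one of the endpoints, to a nonzero half-line solution in $X$. This contradicts Lemma 3.3.

Finally, (3.3) is a linear ordinary differential system for $(r,r',w,w',J,P)$ with the additional unknown $\nu$. There are seven unknown constants and seven conditions. Uniqueness therefore implies existence and holomorphic dependence. ∎

## 4. An exponentially accurate solution

We now use a truncated Laplace transform, a device familiar from the theory of Gevrey asymptotics for singular ordinary differential equations; see [13].

**Proposition 4.1.** *For every $M_1>0$ there is a holomorphic $H^3$-valued function*
$$
U_*=U_{\rm ap}+b\,\partial_tU_{\rm ap}+V,\qquad |b|\le\delta^{4/3},\qquad \|V\|_{X_\delta}\le\delta^{1/3},\tag{4.1}
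$$
*defined for $|\arg\varepsilon|<\theta/4$ and sufficiently small $\delta$, where $b=b(\varepsilon)$ is scalar. It is real for real $\varepsilon$, satisfies (1.6), and obeys*
$$
\partial_tU_*+\partial_xF(U_*)=-\partial_xg_*,\qquad \|g_*\|_{H^1}\le e^{-M_1/\delta^2},
$$
*with $g_*$ holomorphic.*

*Proof.* *Step 1. An approximate right inverse.* Set $s=1/(2c\varepsilon^2)$, so that $\partial_t=\varepsilon^{-3}\partial_s$. For large $s_0>0$, let
$$S=\{s_0+z:|\arg z|\le\theta\}.$$
Let $\mathcal Y$ be the Banach space of continuous maps $g:S\to L^2(0,L)^2$ that are holomorphic inside $S$, real on the real axis, and satisfy
$$
\|g\|_{\mathcal Y}=\sup_{s\in S}\delta^{-2/5}\|g(s)\|_{Y_\delta}<\infty .
$$
Orient $\partial S$ positively. Put $\zeta=e^{-i(\pi/2+\theta)}$ on its upper side and $\zeta=e^{i(\pi/2+\theta)}$ on its lower side. Then $\operatorname{Re}(\zeta(s-z))\le0$ for $s\in S$ and $z\in\partial S$. With $\chi(u)=\exp(-\log^2u)$, define
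$$
(V,\nu)(s)=\frac1{2\pi i}\int_{\partial S}\int_0^{M\zeta}e^{\xi(s-z)}\chi(s/z)\,\mathcal R(\xi,s)g(z)\,d\xi\,dz .\tag{4.2}
$$
Let $V^\flat$ be the $V$-component of the same integral with $\chi\mathcal R$ replaced by $\partial_s(\chi\mathcal R)$.

By Cauchy's inequalities, the bound in Proposition 3.4 persists after applying $\xi\partial_\xi$ and $s\partial_s$. When $M|s-z|>1$, split the inner integral at $|\xi|=|s-z|^{-1}$ and integrate by parts on the second portion. Apart from the factor $\chi$, the kernel in (4.2) is then bounded by
$$
C\delta^{-1/100}\,\frac{\log(2+|s-z|)}{1+|s-z|}.
$$
The $Y_\delta$ norms at $s$ and $z$ are equivalent up to a fixed power of $|s/z|+|z/s|$, which is absorbed by $\chi$. Integration in $z$ thus costs at most $C\log^2|s|$. Since $\frac25-\frac1{100}>0.38$, we obtain
$$
\|V\|_{X_\delta}+\delta^4|\nu|+\delta^{-2}\|V^\flat\|_{X_\delta}\le C\delta^{0.38}\|g\|_{\mathcal Y},\tag{4.3}
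$$
with $C$ independent of $s_0$.

Let $\mathcal P=\partial_t+\partial_xF'(U_{\rm ap})$. We have
$$\int_0^{M\zeta}e^{\xi(s-z)}d\xi=\frac{1-e^{M\zeta(s-z)}}{z-s}.$$
Hence (3.2) and Cauchy's formula give, inside $S$,
$$
\mathcal PV=\partial_x(g-g_*)+(\nu\Phi/m,0)+\varepsilon^{-3}V^\flat,
$$
where
$$
g_*(s)=\frac1{2\pi i}\int_{\partial S}\frac{e^{M\zeta(s-z)}\chi(s/z)\,g(z)}{z-s}\,dz .\tag{4.4}
$$

*Step 2. The amplitude mode.* Write $Z=\partial_tU_{\rm ap}=(3c\varepsilon^{-4}\Phi,0)+Z_1$. Then $\mathcal PZ=\partial_x\partial_tf$. Define $b$ by
$$\partial_tb=-\frac{\varepsilon^4\nu}{3cm},\qquad b\to0\ \text{ as }s\to\infty.$$
By (4.3), $|\partial_tb|+|b|/\delta\lesssim\delta^{0.38}\|g\|_{\mathcal Y}$. The function $\hat V=V+bZ$ satisfies (1.6) and
$$
\mathcal P\hat V=\partial_x(g-g_*+\mathcal Kg),\qquad
\mathcal Kg=\int_0^x\big(\varepsilon^{-3}V^\flat+(\partial_tb)Z_1\big)+b\,\partial_tf .
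$$

*Step 3. The fixed point.* Lemma 3.1, (3.1) and $\|u\|_{-1}\lesssim\|du\|$ give
$$
\|f\|_{Y_\delta}+\delta\|\partial_tf\|_{Y_\delta}+\Big\|\int_0^xZ_1\Big\|_{Y_\delta}\lesssim\delta^{1/2}|\log\delta| .
$$
In rescaled variables, $\int_I|r|\lesssim\delta^{-3/2}\|V\|_1$ and $\int_I|w|\lesssim|\log\delta|^{1/2}\|V\|_1$. Therefore
$$
\Big\|\varepsilon^{-3}\int_0^xV^\flat\Big\|_{Y_\delta}\lesssim\delta^{-3/2}|\log\delta|\,\|V^\flat\|_{X_\delta}.
$$
Combining these estimates, we find $\|\mathcal Kg\|_{Y_\delta}\lesssim\delta^{0.88}|\log\delta|\,\|g\|_{\mathcal Y}$.

For the nonlinear term, again in rescaled variables, we use
$$
\|r\tilde w/\sqrt d\|\lesssim\|r'\|\|\tilde w\|,\qquad \|w\tilde w\|\le\|w\|_\infty\|\tilde w\|,\qquad \|w\tilde w\|_{-1}\lesssim\int\sqrt d\,|w\tilde w| .
$$
Thus $\mathcal N:X_\delta\times X_\delta\to Y_\delta$ is uniformly bounded. The rescaled components of $\delta Z$ are $O(d)$ and $O(1/d)$, so
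$$
\|\mathcal N(\delta Z,V)\|_{Y_\delta}\lesssim\|V\|_{X_\delta},\qquad \|\mathcal N(\delta Z,\delta Z)\|_{Y_\delta}\lesssim|\log\delta| .
$$
It follows that $\|\mathcal N(\hat V,\hat V)\|_{Y_\delta}\lesssim\delta^{0.76}|\log\delta|\,\|g\|^2_{\mathcal Y}$, together with the corresponding bilinear bound.

For large $s_0$, the map
$$g\longmapsto-f-\mathcal Kg-\mathcal N(\hat V,\hat V)$$
is therefore a contraction of the unit ball of $\mathcal Y$. Its fixed point gives $U_*=U_{\rm ap}+\hat V$, which satisfies (4.1) and the stated equation.

The fixed point equation also shows that $\|g\|_{H^1}\le\delta^{-C}$. For $|\arg s|\le\theta/2$, we have
$$\operatorname{Re}(\zeta(s-z))\le s_0-|s|\sin(\theta/2).$$
By (4.4), $\|g_*\|_{H^1}\le e^{-M\theta|s|/3}$ for large $|s|$. It suffices to choose $M$ large. Finally, $U_*$ is holomorphic in $H^2$ by construction, and its equation makes it holomorphic in $H^3$. ∎

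## 5. Proof of Theorem 1.1

### 5.1. The backward problem

The change $(t,\omega)\mapsto(T-t,-\omega)$ preserves (1.5) and replaces $\alpha$ by $-\alpha$. In this section the singular time is thus $t=0$, and $0<t\le T$. All functions are real. Set
$$
k=1/t,\qquad d=1+k\Phi,\qquad (R,W)(t)=(\rho_*,-\omega_*)\big|_{\varepsilon=ct}.
$$
We still denote by $g_*$ the residual, with the sign of its first component changed.

In rescaled variables, a function $V\in X$ satisfies
$$|r|/\sqrt d+|r'|+\delta^{1/4}\big(\sqrt d\,|w|+|w'|\big)\lesssim\|V\|_X.$$
Hence (3.1), (4.1) and Cauchy's inequalities give, with $C_j=Cj!(Ck)^j$,
$$
\begin{gathered}
|\partial_t^jR|\le C_jk^3\Phi,\qquad |\partial_t^jW|\le C_jk^2d^{-1/2},\\
|\partial_t^j(R_x,W_x)|\le C_jk^3,\qquad \|R_{xx}\|\le Ck^{7/2}.
\end{gathered}\tag{5.1}
$$
In the complex sector we also have $|R-(ct)^{-3}\Phi|\lesssim |k|^2(\sqrt d+|t|^{1/3}d)$. Therefore
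$$
R\ge k^2(d/C-C),\qquad -R_t\ge k^3(d/C-C).\tag{5.2}
$$
The constants in (5.1)–(5.2) do not depend on $M_1$, provided $T$ is small enough. This will allow us to choose $M_1$ after the other parameters.

Consider the linear problem
$$
\begin{aligned}
r_t&=w_{xxx}+w_x-(Rw+Wr)_x+\partial_xg_1,\\
\varphi_t&=r_{xx}+r-Ww+g_2,\qquad w=\varphi_x,
\end{aligned}\tag{5.3}
$$
with $V=(r,w)=0$ at both endpoints and $r_x(t,0)=0$. It is the potential form of $V_t+\partial_xF'(R,W)V=\partial_xg$.

Put $u^\pm=(r_x\pm w_x)(t,L)$. The remaining condition, $w_x=-\alpha r_x$ at $L$, reads
$$
u^-=\varkappa u^+,\qquad \varkappa=\frac{1+\alpha}{1-\alpha}.\tag{5.4}
$$
Fix $\mu_0\in(0,1)$ such that $\varkappa^2\frac{1-\mu_0}{1+\mu_0}\le\frac14$.

Let $0\le\mu\le\mu_0$ and $\psi=(x/L)^{N(t)}$, where $3\le N\le3+k$ and $|\dot N|\le k^3N$. Let $\mathsf G=(k^2-\partial_x^2)^{-1}$, with Dirichlet conditions. Define
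$$
\mathcal E=\frac12\|V\|^2+\frac12\int R\varphi^2+C_*k^4\langle\mathsf G\varphi,\varphi\rangle+\mu\int\psi rw .
$$
The last term is a localized form of the multiplier used in [1–4].

For every $\lambda>0$, Ehrling's inequality on intervals of length comparable to $1/k$ gives
$$k^2\|\varphi\|^2\le\lambda\|\varphi_x\|^2+C_\lambda k^4\langle\mathsf G\varphi,\varphi\rangle.$$
By (5.2), we can therefore fix $C_*$ so that
$$\mathcal E\simeq\|V\|^2+k^2\|\sqrt d\,\varphi\|^2.$$

**Lemma 5.1 (Energy and elliptic estimates).** *Solutions of (5.3) that are smooth in time with $V(t)\in H^3$ satisfy*
$$
\begin{aligned}
\dot{\mathcal E}+\frac{1+\mu}4|u^+|^2-\frac{1-\mu}4|u^-|^2
\le{}& Ck^3\mathcal E+C\mu N\|V_x\|^2+\int(r+\mu\psi w)\,\partial_xg_1\\
&+C\mathcal E^{1/2}\big(\|\partial_xg_2\|+k\|\sqrt d\,g_2\|\big).
\end{aligned}\tag{5.5}
$$
*Moreover, for $V\in H^3$,*
$$
\|V_{xxx}\|+k^2\|d\,w_x\|\lesssim\|\partial_xF'(R,W)V\|+k^3\|V\|.\tag{5.6}
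$$

*Proof.* The contributions of $g$ follow from the Cauchy–Schwarz inequality, so take $g=0$. Since $R$ vanishes at both endpoints,
$$
\frac d{dt}\frac12\|V\|^2=\frac{|u^-|^2-|u^+|^2}4+\int Rwr_x-\frac12\int W_x|V|^2,
$$
$$
\frac d{dt}\frac12\int R\varphi^2=-\int Rwr_x+\int(R_xw+R_{xx}\varphi+R\varphi)r+\frac12\int\big(R_t+(RW)_x\big)\varphi^2 .
$$
The terms $\int Rwr_x$ cancel. The other integrals are $O(k^3\mathcal E)$, by (5.1) and $\|\varphi\|_\infty^2\lesssim\mathcal E/k$. The derivative of the term containing $\mathsf G$ is also $O(k^3\mathcal E)$, because $\mathsf Gr_{xx}=k^2\mathsf Gr-r$.

Finally,
$$
\begin{aligned}
\frac d{dt}\int\psi rw={}&\frac32\int\psi_x|V_x|^2-\frac{|u^+|^2+|u^-|^2}4-\frac12\int(\psi_x+\psi_{xxx})|V|^2\\
&+\frac12\int(\psi_xR-\psi R_x)w^2+\int(\psi_t+\psi_xW-\psi W_x)rw .
\end{aligned}
$$
The last three integrals are $O(k^3\mathcal E)$, since $\psi_x\Phi$ is bounded and $|\psi_t|\le|\dot N|/N$. This proves (5.5).

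For (5.6), use
$$
\|w_{xxx}-Rw_x\|^2=\|w_{xxx}\|^2+\|Rw_x\|^2+2\int\big(Rw_{xx}^2+R_xw_xw_{xx}\big)
$$
and (5.2). All the remaining terms are bounded in norm by $C\sum_{i\le2}k^{3-i}\|\partial_x^iV\|$, and are absorbed by interpolation. ∎

### 5.2. Gevrey estimates

To compensate for the term $\|V_x\|^2$ in (5.5), we use Gevrey weights that decrease in time, in the spirit of [14]. For large parameters $B,\Gamma,K$, chosen in this order, set
$$
q_n=\sqrt{n+k^2},\qquad p_n=(Be^{\Gamma/2})^{-n}e^{\Gamma kq_n-Knt}\prod_{i=1}^nq_i^{-3},\qquad \Omega_n=\frac{p_{n-1}}{p_n}.
$$
We have $k(q_n-q_{n-1})\le\frac12$ and $\sum_{i=1}^nq_i^{-2}\le2q_n/k$. For small $T$, direct computation then gives
$$
\begin{gathered}
Bq_n^3\le\Omega_n\le C_{B,\Gamma}q_n^3,\qquad \Omega_{n+1}\le2\Omega_n,\\
-\dot p_n/p_n\ge(\Gamma-7)k^2q_n+Kq_n^2 .
\end{gathered}\tag{5.7}
$$
A superscript $n$ on a function will denote $\partial_t^n$. Define
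$$
\|V\|_{\mathcal G}^2=\sum_{n\ge0}\int_0^Tp_n^2\|V^n\|_{H^1}^2\,dt .
$$
We use the same notation for functions of time alone, with the absolute value in place of the $H^1$ norm.

**Proposition 5.2.** *One can choose $B,\Gamma,K$ independently of $M_1$ so that, for small $T$, problem (5.3)–(5.4) has a linear solution operator $\mathcal S$ satisfying $\|\mathcal Sg\|_{\mathcal G}\le C\|g\|_{\mathcal G}$. The constant is independent of $T$, and $\mathcal Sg\in C^\infty((0,T];H^3)$.*

*Proof.* In Steps 1 and 2, unlabelled constants do not depend on $B,\Gamma,K$.

*Step 1. Differentiating in time.* The function $V^n$ solves (5.3) with source $g^n+H_n$, where
$$
H_n=\sum_{j=1}^nH_{n,j},\qquad H_{n,j}=-2\binom nj\mathcal N\big(\partial_t^j(R,W),V^{n-j}\big).
$$
Let $\mathcal E_n$ be its energy, formed with the exponent
$$N_n=3+k^2q_n\Omega_{n+1}^{-2/3}.$$
This exponent satisfies the required bounds when $T$ is small. Put
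$$
\begin{gathered}
{[g]}=\|g_x\|+k\|\sqrt d\,g_2\|,\qquad D_n=\|V^n_{xxx}\|+k^2\|d\,w_x^n\|+\Omega_{n+1}\|V^n\|,\\
a_n=p_n\mathcal E_n^{1/2},\qquad b_n=p_nD_{n-1},\qquad A_n=\sum_{j=0}^n2^{-j}\big(a_{n-j}+p_{n-j}[g^{n-j-1}]\big),
\end{gathered}
$$
where $g^{-1}=0$. Interpolation gives
$$
\|\partial_x^iV^{n-1}\|\lesssim\Omega_n^{i/3-1}D_{n-1},\qquad 0\le i\le3.\tag{5.8}
$$

By (5.1), $[H_{n,j}]\lesssim\frac{n!}{(n-j)!}(Ck)^jD_{n-j}$. Using (5.7), we obtain
$$
p_n[H_{n,j}]\le Cnk\Big(\prod_{i=n-j+2}^n\frac{Ck}{Bq_i}\Big)b_{n-j+1}.
$$
Thus (5.6), applied to $V^{n-1}$, yields
$$
b_n\le C\big(a_n+a_{n-1}+p_n[g^{n-1}]\big)+\sum_{j=1}^{n-1}(C/B)^jb_{n-j}.
$$
For large $B$, induction and $A_{n-j}\le2^jA_n$ give
$$
b_n\lesssim A_n,\qquad p_n[H_{n-1}]\lesssim\frac k{q_n}A_n,\qquad p_n\sum_{j\ge2}[H_{n,j}]\lesssim k^2q_nA_n .\tag{5.9}
$$

*Step 2. The first commutator.* Consider the contribution of $H_{n,1}$ to (5.5). Apart from the term $-nR_tw_x^{n-1}$ in the derivative of its first component, all its terms have norm at most
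$$
Cn\big(k^3\|V_x^{n-1}\|+k^4\|V^{n-1}\|\big)\lesssim k^3D_{n-1}.
$$
For that exceptional term, the bounds $|\psi R_t|\lesssim k^4/N_n$ and (5.8) give
$$
np_n^2\Big|\int\psi w^nR_tw_x^{n-1}\Big|\lesssim\frac{nk^4}{N_n\Omega_n^{2/3}}A_n^2\lesssim k^2q_nA_n^2 .
$$

It remains to bound $-np_n^2\int R_tw_x^{n-1}r^n$ from above. Here the sign of $R_t$ is essential. The equation gives $r^n=w_{xxx}^{n-1}-Rw_x^{n-1}+G$, where, by (5.8)–(5.9),
$$p_n\|G\|\lesssim(k/q_n)A_n+p_n[g^{n-1}].$$
Since $p_n\|R_tw_x^{n-1}\|\lesssim kA_n$ and $nk\le\Omega_n$, the contribution of $G$ is at most
$$Ck^2q_nA_n^2+CA_np_{n-1}[g^{n-1}].$$

By (5.1)–(5.2), $R_t\le Ck^3$ and $RR_t\le Ck^5$. Also $R_t=0$ at the endpoints. With $v=w_x^{n-1}$, it follows that
$$
\begin{aligned}
-n\int R_tv(v_{xx}-Rv)&=n\int\big(R_tv_x^2+R_{tx}vv_x+RR_tv^2\big)\\
&\le Cn\big(k^3\|v_x\|^2+k^5\|v\|^2\big)\le Ck^3D_{n-1}^2 .
\end{aligned}
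$$

Finally, (5.8) gives
$$N_np_n^2\|V_x^n\|^2\lesssim\big(k^2q_n+\Omega_{n+1}^{2/3}\big)A_{n+1}^2.$$
Collecting these estimates, we obtain
$$
\begin{aligned}
&\frac d{dt}a_n^2+2\big((\Gamma-7)k^2q_n+Kq_n^2\big)a_n^2+p_n^2\Big(\frac{1+\mu}4|\partial_t^nu^+|^2-\frac{1-\mu}4|\partial_t^nu^-|^2\Big)\\
&\quad\le Ck^2q_nA_n^2+\mu\big(Ck^2q_n+C_{B,\Gamma}q_n^2\big)A_{n+1}^2+CA_n\big(p_n[g^n]+p_{n-1}[g^{n-1}]\big).
\end{aligned}\tag{5.10}
$$

*Step 3. Summation.* Let $\lambda_n$ be either $k^2q_n$ or $q_n^2$. We have $\lambda_n\le(1+j)\lambda_{n-j}$, $\lambda_n\le q_n^3$, and $[g]\lesssim k^{3/2}\|g\|_{H^1}$. Consequently,
$$
\sum_{n\le n_0}\lambda_nA_n^2\lesssim\sum_{n\le n_0}\big(\lambda_na_n^2+p_n^2\|g^n\|^2_{H^1}\big).
$$
The last term of (5.10) is handled by Young's inequality with weight $k^3$. Choose $\Gamma$ large, and then $K$ large. Summing and integrating (5.10) gives
$$
\sum_n\int_0^T(k^2q_n+q_n^2)A_n^2\,dt+\frac{1+\mu}4\|u^+\|_{\mathcal G}^2\le\frac{1-\mu}4\|u^-\|^2_{\mathcal G}+C\|g\|^2_{\mathcal G},\tag{5.11}
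$$
provided the first sum is finite. That finiteness also implies $\liminf_{t\to0}a_n=0$, which removes the initial terms.

When $\mu=0$, inequality (5.10) contains no index larger than $n$. In this case (5.11) also holds with every sum truncated at $n_0$, with constants independent of $n_0$.

*Step 4. Existence.* First prescribe $u^-$ and $g$ in $\mathcal G$. The condition $u^-=0$ is the dissipative feedback with $\alpha=1$ and $\beta=0$. For this condition, the constant-coefficient problem generates a contraction semigroup on $L^2$, whose generator has domain contained in $H^3$. Its solution operator is bounded from $L^1_tL^2_x$ to $C_tL^2_x\cap L^2_tH^1_x$; see [4, Section 4] and [1, Proposition 3.1 and Remark 1.4].

Multiply the data by a cutoff $\chi(t/t_0)$ vanishing near $t=0$, and lift $u^-$ by a fixed polynomial in $x$. The first-order terms in (5.3) are then treated by contraction on short time intervals. Differentiation in time gives a solution in $C^\infty_tH^3_x$ that vanishes near $t=0$. We define $\varphi$ by integrating its equation from zero.

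Since $k^jp_n\le p_{n-j}$, the cut-off data converge in every truncated norm as $t_0\to0$. By the truncated estimate with $\mu=0$, the solutions converge to a solution in $C^\infty((0,T];H^3)$. Letting $n_0\to\infty$ proves (5.11) with $\mu=0$. Its first sum is therefore finite, so (5.11) holds with $\mu=\mu_0$ as well.

For $g=0$, the resulting map $u^-\mapsto\varkappa u^+$ has norm at most $\frac12$ on $\mathcal G$. A Neumann series now imposes (5.4). Finally, (5.8) gives $p_n\|V^n\|_{H^1}\le C_{B,\Gamma}q_{n+1}A_{n+1}$, so (5.11) bounds $\|V\|_{\mathcal G}$. ∎

**Lemma 5.3.** *With constants independent of small $T$,*
$$
\sup_{0<t\le T}p_{j+1}\|V^j\|_{H^1}\le\|V\|_{\mathcal G},\qquad \|\mathcal N(V,\tilde V)\|_{\mathcal G}\le C\|V\|_{\mathcal G}\|\tilde V\|_{\mathcal G}.
$$

*Proof.* The weights decrease in time and satisfy $p_j\ge k^3p_{j+1}$. Hence $p_{j+1}^2\|V^j\|_{H^1}^2$ has lower limit zero at $t=0$. Its derivative is at most $2p_j\|V^j\|_{H^1}\,p_{j+1}\|V^{j+1}\|_{H^1}$. Integration gives the first estimate.

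For $j\le n/2$, we have $q_n-q_{n-j}\le q_j/2$. Using $1+u^2\le e^u$ for $u\geq0$, we find
$$
\binom nj\frac{p_n}{p_jp_{n-j}}\le e^{-\Gamma kq_j/2}\prod_{i=1}^j\Big(1+\frac{k^2}i\Big)\le e^{-(\Gamma/2-2)kq_j}.
$$
By (5.7), it follows that $\binom njp_n\le Ce^{-\sqrt j/2}p_{j+1}p_{n-j}$. Apply Leibniz's rule and the algebra property of $H^1(0,L)$. Use the first estimate on the factor with fewer time derivatives. Since $e^{-\sqrt j/2}$ is summable, Minkowski's inequality concludes the proof. ∎

### 5.3. The exact solution

*Proof of Theorem 1.1.* With $B,\Gamma,K$ fixed, choose $M_1$ in Proposition 4.1 so large that Cauchy's inequalities give
$$
\|\partial_t^ng_*\|_{H^1}\le n!\,(C_0k)^ne^{-(\Gamma+1)k^2}.
$$
Here $C_0$ depends only on $\theta$, so we may have chosen $B\ge2C_0$. Since $n!k^n\le\prod_{i=1}^nq_i^3$ and $kq_n\le k^2+n/2$, we obtain
$$p_n\|\partial_t^ng_*\|_{H^1}\le2^{-n}e^{-k^2}.$$
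Thus $\|g_*\|_{\mathcal G}\to0$ as $T\to0$.

By Proposition 5.2 and Lemma 5.3, for small $T$ the map
$$V\longmapsto\mathcal S\big(g_*-\mathcal N(V,V)\big)$$
is a contraction of a small ball in $\mathcal G$. Its fixed point makes $(R,W)+V$ an exact solution of the reversed problem. Moreover,
$$\|V(t)\|_{H^1}\le C/p_1\le Ce^{-1/t^2}.$$

Reversing time again gives a solution of (1.5)–(1.6) in $C^\infty([0,T);H^3)$. Repeated use of the equations shows that it is smooth in $x$.

For $U_{\rm ap}$, the left-hand side of (1.4) is $O(\varepsilon^{1/2})$ by (3.1). The two corrections in (4.1) contribute $O(\varepsilon^{1/3})$, and the last correction is exponentially small. This proves (1.4).

Finally, take $T<\tau_*$. For $0\le t<T$, we have $t-\tau(t)\in[-\tau(0),T-\tau_*)$. With $h_0=0$, the delayed term therefore vanishes, and our solution solves (1.1) for every $\beta$. ∎

*Proof of Corollary 1.2.* Parts (a) and (b) follow from (1.4), the embedding $H^1(0,L)\subset L^\infty(0,L)$, and the positivity of $\Phi$.

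For (c), approximate $h_0=0$ in $L^2$ by smooth histories supported in $(T-\tau_*,0]$ and equal to $\eta_x(0,L)$ at zero. For each of them, the same pair $(\eta,\omega)$, together with its delayed trace, is a classical solution and hence a mild solution. Passing to the limit in Duhamel's formula shows that it is a mild solution for $h_0=0$. Uniqueness and (a) give $T_{\max}=T$. ∎

## 6. Final comments

1. The restriction on $\alpha$ is used in Proposition 2.2 and, through $\alpha\ne1$, in (5.4). The proof applies to any $\alpha\neq1$ for which there is a nondegenerate layer with $\tan\gamma_1=-\alpha$ and $\kappa_1>-\kappa_0$. We have not proved this condition for $\frac12<\alpha<2$. The value $\alpha=1$ would require a different backward argument.

2. The condition $L<2\pi$ gives the positivity of $\Phi$ and the coercivity in Lemma 3.2. It covers every length below the first critical length of [4]. Longer intervals are not treated here.

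3. The initial data are large and specially prepared, and we make no claim that the blow-up is stable. The total depth $1+\eta$ is negative in most of the interval, so these solutions lie outside the regime in which the system models water waves.

4. By (1.4), the mass satisfies $\int_0^L\eta\,dx\sim-m\varepsilon^{-3}$. Mass is conserved on the circle and for decaying solutions on the line. The mechanism described here thus belongs to the boundary value problem itself.
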